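# Reconciling Fisher's test with Neyman's null beyond first order in split-plot experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-plot experiments often have few whole-plots, and the studentized Fisher randomization test is then preferred to the Wald test. It is exact under Fisher's null of no effect, but its usual guarantee under Neyman's null of zero average effect is only asymptotic. We determine the order of its excess type I error. We study the two-sided test that permutes a two-level factor over $W$ whole-plots and uses the studentized Horvitz–Thompson statistic. We assume allocation fractions bounded away from zero, bounded standardized moments of high order, and a non-lattice condition that a vanishing Gaussian jitter enforces. The excess is then $O(W^{-2}+\rho/W)$, where $\rho$ measures the noise from the sub-plot randomization, and both terms are attained under unequal allocation. Wald tests at conventional levels can err by order $1/W$, even with the Bell–McCaffrey degrees of freedom. We also construct, for any allocation, a randomized test that has exact size under Fisher's null and the asymptotic power of the Wald test. When $\rho=0$, as in completely randomized and cluster-randomized experiments, it has no excess error at all under Neyman's null, provided that the responses are jittered, the allocation and moment bounds hold, and $W$ exceeds a threshold depending only on those bounds and the level. Under equal allocation this test is Fisher's permutation test applied to the jittered responses.

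**Keywords.** Cluster randomization, Edgeworth expansion, potential outcome, randomization inference, weak null hypothesis.

## 1. Introduction

A split-plot design assigns one factor to groups of units, the whole-plots, and a second factor to the units within each group. Zhao and Ding (2022) showed that regression with cluster-robust standard errors is asymptotically valid under this randomization alone. Their theory needs the number $W$ of whole-plots to grow, whereas their application has 14 whole-plots and 1,143 units. For small $W$ they advised trusting the studentized Fisher randomization test, because it is exact under the null of no effect. They left open the design-based behavior of small-sample corrections such as that of Bell and McCaffrey (2002).

The hypothesis of interest, however, is usually Neyman's null of zero average effect. Studentized randomization tests are valid for it to first order (Wu and Ding, 2021; Cohen and Fogarty, 2022), in parallel with permutation tests under independent sampling (Romano, 1990; Janssen, 1997; Chung and Romano, 2013). So are Wald tests, and first-order theory cannot say which is more reliable. Gail et al. (1996) gave simulation evidence that permutation tests do well under equal allocation. Fogarty (2021) obtained higher-order refinements under independent sampling, assuming the relevant expansions, and Imbens and Menzel (2021) studied a bootstrap based on a least favorable coupling of the potential outcomes. The closest finite-sample result is due to Sudijono, Dobriban and Tchetgen Tchetgen (2026). For binary outcomes, they proved validity under Neyman's null with equal allocation, and validity of the doubled one-sided $p$-value with any allocation.

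We obtain three results for real-valued outcomes. They concern two-sided tests for a two-level whole-plot factor, under the allocation, moment and non-lattice conditions of Section 4.

First, the excess type I error of the randomization test is $O(W^{-2}+\rho/W)$. The quantity $\rho$ is zero in one-stage designs. It is $O(1/M)$ for whole-plots of size $M$ if the variation within whole-plots does not dominate that between them. The rate $W^{-2}$ arises as follows. Heterogeneity of size $\delta$ in the whole-plot effects makes the variance estimator conservative, which lowers the rejection probability by order $\delta^2$. Exactness at $\delta=0$ forces the remaining error to be $O(\delta/W)$. The worst case is therefore $\delta\asymp 1/W$. Sub-plot noise can make the two arms differ without creating any conservativeness, and this produces the second term.

Second, these rates are sharp. The same test errs by order $1/W$ under independent sampling with unequal variances, so in one-stage designs the design-based error has at most the order of the square of the model-based error. At conventional levels the Bell–McCaffrey test can err by order $1/W$ even under Fisher's null.

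Third, when $\rho=0$ the excess can be removed entirely. For jittered responses and all $W$ beyond a fixed threshold, we give a test with the asymptotic power of the Wald test whose rejection probability is exactly $\alpha$ under Fisher's null and strictly smaller at every other population in Neyman's null that obeys the moment bound. This holds for any allocation bounded away from zero. The key requirement is that the rejection probability under permutation remain $\alpha$ after conditioning on the assignment of any one whole-plot.

The expansions use classical tools: the conditioning device of Erdős and Rényi (1959), finite-population Edgeworth theory (Robinson, 1978; Bickel and van Zwet, 1978; Babu and Singh, 1985), and the smooth function model (Bhattacharya and Ghosh, 1978; Hall, 1992). We prove the version that we need, because the vector of sample moments has a singular covariance matrix at Fisher's null. All proofs are in the Supplementary Material.

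Throughout, $\Phi$ and $\phi$ are the standard Normal distribution function and density, $\alpha\in(0,1)$ is the level, and $z=\Phi^{-1}(1-\alpha/2)$. The positive constants $c$, $C$ and $W_*$ depend only on $\alpha$ and on the numbers $k$, $r$ and $K$ introduced below. They may change from line to line.

## 2. Setting

### 2.1. Motivating examples

**Example 1.** Olken (2007) assigned audits to subdistricts and forms of community participation to villages within subdistricts. As Zhao and Ding (2022) noted, this is a split-plot experiment. The whole-plot factor has two levels, and the whole-plots have unequal sizes.

**Example 2.** If the second factor has only one level, the design is a cluster-randomized experiment. If each whole-plot also has one unit, it is a completely randomized experiment. We call these *one-stage designs*.

### 2.2. Randomization, potential outcomes and estimands

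Whole-plot $w=1,\dots,W$ contains $M_w$ units. Let $N=\sum_wM_w$ and $\alpha_w=WM_w/N$. Stage (I) assigns $W_a$ whole-plots completely at random to level $a\in\{0,1\}$ of factor A. Write $A_w$ for the level received and $p_a=W_a/W$. Stage (II) assigns $M_{wb}\ge1$ units of whole-plot $w$ completely at random to level $b$ of factor B, independently across whole-plots and of stage (I). Write $B_{ws}$ for the level received by unit $ws$.

The potential outcomes $Y_{ws}(ab)$ are fixed, with whole-plot averages $\bar Y_w(ab)$ and population averages $\bar Y(ab)$. For given coefficients $g_b$, the estimand is
$$\tau=\sum_b g_b\{\bar Y(1b)-\bar Y(0b)\}.$$
This covers the main effect of A, its effect at a given level of B, and the interactions. Fisher's and Neyman's null hypotheses are
$$H_{0\mathrm F}:\ Y_{ws}(1b)=Y_{ws}(0b)\ \text{ for all } w,s,b,\qquad\qquad H_{0\mathrm N}:\ \tau=0 .$$

Define the whole-plot responses
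$$V_w(a)=\alpha_w\sum_b \frac{g_b}{M_{wb}}\sum_{s:B_{ws}=b}Y_{ws}(ab)+h\xi_w .$$
The $\xi_w$ are independent standard Normal variables drawn by the analyst, and $h\ge0$ is a constant. The usual analysis has $h=0$. We call the responses *jittered* if $h>0$.

The pairs $\{V_w(0),V_w(1)\}$ are independent of each other and of $A=(A_w)$, and we observe $V_w=V_w(A_w)$. Write
$$V_w(a)=\mu_w(a)+\zeta_w(a)+h\xi_w,\qquad \mu_w(a)=EV_w(a),\qquad \tau_w=\mu_w(1)-\mu_w(0).$$
Then $\tau=W^{-1}\sum_w\tau_w$, and $\zeta_w(a)$ is the noise from stage (II).

## 3. The studentized randomization test

Let $\bar V_a$ and $s_a^2$ be the sample mean and unbiased sample variance of $\{V_w:A_w=a\}$, and let
$$T=T(A,V)=\frac{\bar V_1-\bar V_0}{(s_1^2/W_1+s_0^2/W_0)^{1/2}},$$
with $0/0=0$ and infinite values allowed. For $h=0$, the numerator is the Horvitz–Thompson estimator. The denominator is the HC2 cluster-robust standard error from the aggregate regression of Zhao and Ding (2022).

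Let $\hat c$ be the $1-\alpha$ quantile of $|T(A^*,V)|$ over a fresh stage (I) assignment $A^*$. The test $\psi_{\mathrm F}$ rejects if $|T|>\hat c$, and randomizes at $|T|=\hat c$ so that its permutation rejection probability is exactly $\alpha$. Hence $E\psi_{\mathrm F}=\alpha$ under $H_{0\mathrm F}$, whatever the effects of B. The usual $p$-value test rejects no more often, so our upper bounds apply to it as well.

This test holds stage (II) fixed. For the main effect of A with equal sub-plot allocation and $h=0$, it equals the test that redraws both stages, because $V_w$ is then $\alpha_w$ times the observed whole-plot mean. If $W_0=W_1$, it equals the permutation test based on $|\bar V_1-\bar V_0|$.

## 4. Design-based accuracy under split-plot randomization

### 4.1. Regularity conditions

Our tests are invariant to a common shift and rescaling of the responses. We state the conditions, including those on $h$, on the scale where
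$$\sum_w\{p_0\mu_w(0)+p_1\mu_w(1)\}=0,\qquad p_0\sigma_1^2+p_1\sigma_0^2=1,\qquad\text{with }\ \sigma_a^2=W^{-1}\sum_wEV_w(a)^2 .$$
On this scale, effect heterogeneity, sub-plot noise and imbalance are measured by
$$\delta^2=W^{-1}\sum_w(\tau_w-\tau)^2,\qquad \rho=\Big\{W^{-1}\sum_{w,a}E\zeta_w(a)^8\Big\}^{1/4},\qquad \Delta=|p_1-p_0| .$$
Thus $\rho$ is on the scale of a variance. Let $r$ be a positive integer and $K$ a constant.

**Condition 1.** For $a=0,1$, we have $p_a\ge1/K$ and $W^{-1}\sum_wE|V_w(a)|^r\le K$.

Call a pair of real polynomials $f_a(v)=\sum_{j=0}^rc_{aj}v^j$, $a=0,1$, *nearly linear* if $s=|c_{01}+c_{11}|$ lies in $[1/\log W,\,W^r]$, $|c_{a1}|\le2s$, and $|c_{aj}|\le s/\log W$ for $j\ge2$.

**Condition 2.** For every nearly linear pair,
$$\sum_wE\big[1-\cos\{f_0(V_w(0))+f_1(V_w(1))\}\big]\ge(\log W)^2 .$$

Condition 2 says that the responses are not concentrated near a lattice. Like the weak Cramér condition of Angst and Poly (2017), it concerns a bounded range of frequencies, so a fixed finite population can satisfy it.

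**Proposition 1.** *Assume Condition 1 with $r\ge2$, $h\ge W^{-2/5}$ and $W\ge W_*$. Then Condition 2 holds. Moreover, for any $k$, with probability $1-O(W^{-k})$ it holds for the population obtained by drawing the $\xi_w$ once and regarding them as fixed.*

Thus Condition 2 holds for most small perturbations of a population that obeys the moment bound. An analyst can also enforce it by jittering, at a vanishing cost in variance.

### 4.2. The excess type I error

**Theorem 4.1.** *For every integer $k\ge2$ there is an $r=r(k)$ such that, under $H_{0\mathrm N}$, Conditions 1–2 and $W\ge W_*$,*
$$E\psi_{\mathrm F}\le\alpha-c\delta^2+C\,\frac{\Delta(\delta+\rho)+\rho^2}{W}+CW^{-k}.$$
*Consequently,*
$$E\psi_{\mathrm F}-\alpha\le C\Big(\frac{\Delta^2}{W^2}+\frac{\Delta\rho+\rho^2}{W}+W^{-k}\Big).$$

**Corollary 1.** *Assume the conditions of Theorem 4.1.*

*(i) In one-stage designs the excess is $O(W^{-2})$. It is $O(W^{-k})$ if $W_0=W_1$.*

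*(ii) Suppose that $M_w\ge M$ and $M_{wb}\ge M_w/K$ for all $w,b$, and that on the standardized scale*
$$W^{-1}\sum_wM_w^{-1}\sum_s\big|g_b\alpha_w\{Y_{ws}(ab)-\bar Y_w(ab)\}\big|^8\le K\qquad\text{for all }a,b.$$
*Then the excess is $O\{W^{-2}+(WM)^{-1}\}$. It is $O\{(WM^2)^{-1}+W^{-k}\}$ if $W_0=W_1$.*

With whole-plots of comparable sizes, the first bound in (ii) is $O(W^{-2}+N^{-1})$. The test thus benefits from the number of units, although it permutes only the whole-plots.

## 5. Comparison with model-based inference

The Bell–McCaffrey test compares $|T|$ with the two-sided $t_\nu$ critical value, where
$$\nu=\frac{(W_0^{-1}+W_1^{-1})^2}{\sum_a\{W_a^2(W_a-1)\}^{-1}};$$
see Imbens and Kolesár (2016). The next theorem gives lower bounds for this test and for $\psi_{\mathrm F}$.

**Theorem 5.1.** *Fix $\alpha$, $r\ge r(3)$ and a rational $p_1\in(0,1)$, and let $W\to\infty$ with $Wp_1$ an integer. For a suitable $K$, there are unjittered populations that satisfy $H_{0\mathrm N}$ and Conditions 1–2 and have the following properties.*

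*(i) In a completely randomized experiment,*
$$E\psi_{\mathrm F}=\alpha+\Big\{\frac{z\phi(z)(z^2+1)^2\Delta^2}{p_0p_1}+o(1)\Big\}W^{-2}.$$

*(ii) For any even $M$, in a $2^2$ split-plot experiment with $M_{wb}=M/2$ that satisfies the assumptions of Corollary 1(ii), the test of the main effect of A has $E\psi_{\mathrm F}\ge\alpha+e_M/W-CW^{-2}$. Here*
$$e_M=\frac{z\phi(z)(z^2+1)\Delta}{M}+O(M^{-2}),\qquad\text{and}\qquad e_M=\frac{z\phi(z)(z^2-1)}{(2M-1)^2}\ \text{ if }\Delta=0 .$$

*(iii) Under $H_{0\mathrm F}$, the Wald test $1(|T|>z)$ rejects with probability at least $\alpha+c/W$. So does the Bell–McCaffrey test if $z^2\ne3$.*

The terms $\Delta^2/W^2$ and $\Delta\rho/W$ in Theorem 4.1 therefore cannot be improved. Neither can $\rho^2/W$ when $z>1$.

The proof also gives the model-based error. Suppose that the two arms are independent samples from Normal distributions with equal means, and that $W_0=W_1$. Then
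$$E\psi_{\mathrm F}=\alpha+\frac{z\phi(z)(z^2-1)}{W}\Big(\frac{\sigma_1^2-\sigma_0^2}{\sigma_1^2+\sigma_0^2}\Big)^2+O(W^{-2}).$$
In a one-stage design, unequal variances require heterogeneous effects, and the resulting conservativeness absorbs this term. Stage (II) can create unequal variances with $\delta=0$. A split-plot experiment thus lies between the two frameworks, and $\rho$ measures its position.

## 6. Exact validity

Call a test $\psi(A,v)\in[0,1]$ *unit-balanced* if
$$E\{\psi(A,v)\mid A_w=1\}=\alpha\qquad\text{for every }w\text{ and every fixed }v\in\mathbb R^W. \tag{1}$$
Averaging over $w$ gives $E\psi(A,v)=\alpha$, so (1) also holds given $A_w=0$. If $W_0=W_1$, then $\psi_{\mathrm F}$ is unchanged when the two labels are exchanged, and so it is unit-balanced. For other allocations we correct the critical values until (1) holds.

**Theorem 6.1.** *For every integer $k\ge9$ there is an $r=r(k)$ and, for every $\alpha$, a unit-balanced test $\psi_*$ with the following properties. The test does not depend on $K$, and it equals $\psi_{\mathrm F}$ when $W_0=W_1$.*

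*(i) Under $H_{0\mathrm F}$, $E\psi_*=\alpha$ with no further conditions.*

*(ii) Under $H_{0\mathrm N}$, Condition 1, $h\ge W^{-1/3}$ and $W\ge W_*$,*
$$E\psi_*\le\alpha-c\delta^2+C\rho^2/W+CW^{-k}.$$
*If also $\rho=0$, then*
$$E\psi_*\le\alpha-c\delta^2 . \tag{2}$$

*(iii) Under Condition 1, $h\ge W^{-1/3}$ and $W\ge W_*$, whether or not $H_{0\mathrm N}$ holds,*
$$P(|T|>z+CW^{-1/2})-CW^{-k}\le E\psi_*\le P(|T|>z-CW^{-1/2})+CW^{-k}.$$

Inequality (2) has no remainder, and $W_*$ does not depend on $\delta$. Within the stated class, Fisher's null is exactly the least favorable part of Neyman's null. Part (iii) shows that no asymptotic power is lost if $h\to0$. Under the assumptions of Corollary 1(ii), the excess of $\psi_*$ is $O\{(WM^2)^{-1}+W^{-k}\}$ for any allocation.

**Remark 1.** Some restriction on the outcomes is necessary. Let $V_w(0)=0$ for all $w$, $V_w(1)=1$ for $w<W$, and $V_W(1)=1-W$. Then $H_{0\mathrm N}$ holds, but with probability $p_0$ the data are those of a constant effect.

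**Remark 2.** To test $\tau=\tau_0$, subtract $\tau_0\alpha_wA_w$ from $V_w$. Inverting the tests gives confidence sets. Our bounds apply to their non-coverage probabilities when the responses shifted by the true $\tau$ satisfy the conditions.

## 7. Discussion

Exactness under Fisher's null and conservativeness under heterogeneous effects are usually presented as separate properties of the studentized randomization test. Together they give higher-order accuracy under Neyman's null. This supports preferring that test to the Wald test when the whole-plots are large, and it gives a further reason for equal allocation.

The results have limits. The constants, the moment order $r(k)$ and the threshold $W_*$ are not explicit, so the theorems do not certify any particular small $W$. Under unequal allocation, $\psi_*$ is defined by a recursion and requires permutation probabilities, so it shows what is attainable and is not yet a convenient procedure. We do not treat one-sided tests, whole-plot factors with more than two levels, the sub-plot main effect, or Hajek and covariate-adjusted statistics.

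---

# Supplementary Material

Section S1 develops the expansions. Sections S2, S3 and S4 prove the results of Sections 4, 5 and 6.

## S1. Expansions of rejection probabilities

### S1.1. Notation and basic facts

Put $\varepsilon=W^{-1/2}$. "Smooth" means infinitely differentiable. The lemmas apply to any independent pairs $\{V_w(0),V_w(1)\}$, whether or not they come from a split-plot design. The orders of all Taylor expansions are chosen in terms of $k$, and $r$ is chosen last.

Stage (I) is the law of independent Bernoulli$(p_1)$ assignments given their total. That event has probability at least $c\varepsilon$, so conditioning multiplies probabilities by at most $C\sqrt W$. For real random variables $F_0,F_1$, Jensen's inequality gives
$$\big|E(p_1e^{iF_1}+p_0e^{-iF_0})\big|^2\le1-2p_0p_1E\{1-\cos(F_0+F_1)\}. \tag{S1}$$

We also use the following *net argument*. Let $f$ range over a subset of a ball of radius $W^C$ in a space of fixed dimension. Let $Z_w(f)\in[0,2]$ be independent over $w$, with $\sum_wEZ_w(f)\ge L\ge c(\log W)^2$ for all $f$. Suppose that, with probability $1-O(W^{-k})$, all the $Z_w$ are $W^C$-Lipschitz in $f$. Then $\inf_f\sum_wZ_w(f)\ge L/3$ with probability $1-O(W^{-k})$.

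Indeed, Chernoff's bound gives $P\{\sum_wZ_w(f)<L/2\}\le e^{-L/16}$ for each $f$, and a net of polynomial size suffices. When $f$ is a polynomial inside a cosine, we reduce its constant term modulo $2\pi$.

### S1.2. An Edgeworth expansion that allows singular covariance

Let $X_1,\dots,X_W$ be independent vectors of fixed dimension. Their first coordinates are $A_w\in\{0,1\}$, and $\sum_wEA_w=W_1$ is an integer. Let $\bar X$ be their average, $x_0=E\bar X$, and $\Sigma$ their average covariance matrix. Let $G$ have bounded derivatives of every order on a ball of fixed radius around $x_0$, and put $\ell=\nabla G(x_0)$.

**Lemma S1.** *Given $k$, let $r$ be large enough and assume:*

*(a) $W^{-1}\sum_wE|X_w|^r\le K$.*

*(b) The average covariance matrix of $(A_w,\ell^{\mathrm T}X_w)$ has eigenvalues at least $1/K$. Let $\sigma^2$ be the Schur complement of its first diagonal entry.*

*(c) $\prod_w|E\exp(i\theta A_w+iu^{\mathrm T}X_w)|\le\exp\{-(\log W)^2/K\}$ for all real $\theta$, whenever $|u-s\ell|\le|s|W^{-1/40}$ for some $s$ with $(\log W)^{-1/2}\le|s|\le W^k$.*

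*Then, conditionally on $\sum_wA_w=W_1$, the distribution function of $\{G(\bar X)-G(x_0)\}/\varepsilon$ is uniformly within $O(W^{-k})$ of*
$$F_{G,\varepsilon}(x)=\Phi(x/\sigma)+\phi(x/\sigma)\sum_{j=1}^{2k-1}\varepsilon^jP_j(x).$$
*The polynomial $P_j$ is even for odd $j$ and odd for even $j$. Its coefficients are smooth functions of finitely many average cumulants of the $X_w$ and derivatives of $G$ at $x_0$. The error is uniform given $K$ and the bounds on $G$.*

*Proof.* Call a quantity *negligible* if it can be made $O(W^{-L})$, for any prescribed $L$, by taking $r$ and the orders of the Taylor expansions large enough. Let $S=(\bar X-x_0)/\varepsilon$, with first coordinate $S_0$, and put
$$H(S)=\sum_{n=2}^J\frac{\varepsilon^{n-1}}{n!}D^nG(x_0)[S,\dots,S],\qquad U=\ell^{\mathrm T}S+H(S).$$
Rosenthal's inequality gives $E|S|^r\le C$. Hence $|S|\le W^{1/100}$ outside an event of negligible probability, and there $U$ differs negligibly from the statistic in the lemma. Since $F_{G,\varepsilon}$ has a bounded derivative, it suffices to treat $U$.

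Under the independent law, let
$$\chi(u)=Ee^{iu^{\mathrm T}S},\qquad \Psi(t,\theta)=Ee^{itU+i\theta S_0}\qquad(|t|\le W^k,\ |\theta|\le\pi/\varepsilon).$$
Put $R=|t|+|\theta|$ and $u_0=t\ell+\theta e_0$, where $e_0$ is the first coordinate vector.

**Low frequencies: $R\le W^{1/10}$.** Expand $e^{itH(S)}$ to order $J$. The expected remainder is $O\{(|t|\varepsilon)^{J+1}\}$. Up to a negligible error, therefore,
$$\Psi(t,\theta)=\sum_{n=0}^J\frac{\{itH(-i\nabla)\}^n\chi(u_0)}{n!}.$$
For $|u|\le CW^{1/10}$, every factor of $\chi(u)$ is within $1/2$ of one, because $\max_wE|X_w|^2\le(KW)^{2/r}$. The $n$th derivatives of its logarithm are then $O(\varepsilon^nE|X_w|^n)$. Taylor's theorem gives
$$\log\chi(u)=-\tfrac12u^{\mathrm T}\Sigma u+\sum_{n=3}^{J'}\frac{\varepsilon^{n-2}}{n!}\kappa_n[iu,\dots,iu]+\text{remainder},$$
where $\kappa_n$ is the average cumulant tensor. For large $J'$, the remainder and its derivatives of order at most $J^2$ are negligible. The sum is $O(W^{-1/5})$, so its exponential can be expanded as well. Up to a negligible error,
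$$\Psi(t,\theta)=e^{-u_0^{\mathrm T}\Sigma u_0/2}\Big\{1+\sum_{j\ge1}\varepsilon^jQ_j(it,i\theta)\Big\}. \tag{S2}$$
The sum is finite. Each $Q_j$ is a polynomial whose coefficients are polynomials in the cumulants and the derivatives of $G$. Both the series for $\log\chi$ and the operator $itH(-i\nabla)$ are unchanged by $(\varepsilon,t,u)\mapsto(-\varepsilon,-t,-u)$. Thus $Q_j$ has the parity of $j$.

**High frequencies: $R>W^{1/10}$.** The right side of (S2) is negligible by (b). We show that the left side is negligible too.

Let $\omega$ be a smooth function with compact support that equals one on the unit ball, and put $b(x)=\omega(x/W^{1/100})e^{itH(x)}$. Up to a negligible error, $\Psi=\int\hat b(v)\chi(u_0+v)\,dv$, where $\hat b$ is the normalized Fourier transform of $b$. The $n$th derivatives of $b$ are $O\{(1+|t|\varepsilon W^{1/100})^n\}$, and its support has polynomial volume. Repeated integration by parts shows that $|v|>RW^{-1/20}$ contributes negligibly.

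It remains to show that $|\chi(u_0+v)|$ is smaller than every power of $W$ when $|v|\le RW^{-1/20}$. Fix a small constant $c_1$ and distinguish three cases.

- Suppose that $\varepsilon R\le c_1$. Symmetrization gives $|\chi(u)|^2\le\exp(-u^{\mathrm T}\Sigma u+C\varepsilon|u|^3)$. At $u=u_0+v$ this is at most $e^{-cR^2}$, by (b).
- Suppose that $\varepsilon R>c_1$ and $\varepsilon|t|<(\log W)^{-1/2}$. Then $c_1/2\le\varepsilon|\theta|\le\pi$. The $w$th factor of $\chi$ has modulus at most $|Ee^{i\varepsilon\theta A_w}|+o(1)E|X_w|$. By (a) and (b), these bounds average to at most $1-c$. Their product is at most $e^{-cW}$.
- Suppose that $\varepsilon|t|\ge(\log W)^{-1/2}$. Then $|v|\le|t|W^{-1/40}$, and (c) applies with $s=\varepsilon t$.

**Conditioning and inversion.** Since $S_0/\varepsilon$ is an integer,
$$E\{e^{itU}1(S_0=0)\}=\frac{\varepsilon}{2\pi}\int_{-\pi/\varepsilon}^{\pi/\varepsilon}\Psi(t,\theta)\,d\theta .$$
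Insert (S2) and extend the integral to the real line. Taking $t=0$ shows that $P(S_0=0)\ge c\varepsilon$, so negligible probabilities stay negligible after conditioning.

Now divide by the value at $t=0$. For $|t|\le W^k$, the conditional characteristic function of $U$ differs negligibly from $e^{-\sigma^2t^2/2}\{1+\sum_j\varepsilon^j\tilde Q_j(it)\}$, where $\tilde Q_j(0)=0$ and $\tilde Q_j$ has the parity of $j$. The difference is also $O(|t|\sqrt W)$, by the first moment of $U$. Esseen's smoothing inequality on $[-W^k,W^k]$ now gives an error $O(W^{-k})$. Inverting term by term and discarding the terms with $j\ge2k$ proves the lemma. ∎

### S1.3. The non-lattice condition

*Proof of Proposition 1.* Let $F$ be a polynomial with $\lambda/C\le|F'|\le C\lambda$ on $[-1,1]$, and let $\xi$ be standard Normal. Then $F(\xi)$ has density at least $c/\lambda$ on an interval of length at least $c\lambda$. Hence
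$$E\{1-\cos F(\xi)\}\ge c\min(1,\lambda^2). \tag{S3}$$

By Chebyshev's inequality, the events $\{\max_a|\mu_w(a)+\zeta_w(a)|\le C\}$ have average probability at least $1/2$. On such an event, the derivative of $f_0(V_w(0))+f_1(V_w(1))$ with respect to $\xi_w\in[-1,1]$ has modulus $hs\{1+O(1/\log W)\}$. By (S3), the sum in Condition 2 is at least $cW^{1/5}/(\log W)^2$. This proves the first claim.

The same bound holds if the inequalities that define a nearly linear pair are relaxed by constant factors. Fixing the $\xi_w$ changes the standardizing location and scale by $o(1)$, except with probability $O(W^{-k})$. The relaxed family therefore contains all pairs that are nearly linear on the new scale. The second claim follows from the net argument, applied to the conditional expectations given $\xi_w$. ∎

Call $v\in\mathbb R^W$ a *good sample*, with parameters $(r',K')$, if:

- $W^{-1}\sum_w|v_w|^{r'}\le K'$;
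- the variance of its entries is at least $1/K'$;
- $\sum_w\{1-\cos f(v_w)\}\ge(\log W)^2/K'$ whenever $(0,f)$ is nearly linear.

**Lemma S2.** *Given $k$ and $r'$, let $r$ be large enough. Under Conditions 1–2, with or without $H_{0\mathrm N}$, there is a constant $K'$ such that $V$ is a good sample with probability $1-O(W^{-k})$.*

*Proof.* It suffices to work under independent assignment with $k+1$ in place of $k$. The first two requirements follow from Rosenthal's inequality. For the third, apply the net argument to $A_w\{1-\cos f(V_w(1))\}$. The means sum to at least $p_1(\log W)^2$, and the Lipschitz bound holds when $\max_w|V_w(1)|\le W$. ∎

Below, $r'$ is always taken large enough for the expansion at hand.

### S1.4. Regular tests

A *regular rule* rejects when
$$|T-\varepsilon L_1|>z+\varepsilon^2L_2 .$$
Here $L_1$ and $L_2$ are polynomials in $\varepsilon^2$. Their coefficients are smooth functions of $p_1$ and of finitely many within-arm sample moments, computed after standardizing $V$ by its pooled mean and standard deviation. A test $\psi$ is *regular to order $k$* if, for some regular rule and all good samples,
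$$1(\Omega>CW^{-k})-CW^{-k}\le\psi\le1(\Omega>-CW^{-k})+CW^{-k},\qquad \Omega=|T-\varepsilon L_1|-z-\varepsilon^2L_2 .$$

To apply Lemma S1, let $X_w$ list $A_w$ and sufficiently many powers $A_wV_w(1)^j$ and $(1-A_w)V_w(0)^j$. With $(p_1,\varepsilon)$ as parameters, define the functions of $\bar X$
$$G_\pm=\varepsilon T-\varepsilon^2L_1\mp\varepsilon(z+\varepsilon^2L_2).$$
Note that $\varepsilon T$ is a smooth function of $(\bar X,p_1,\varepsilon^2)$. The rule rejects when $G_+>0$ or $G_-<0$. When Lemma S1 applies, the probability of this event is, up to $O(W^{-k})$,
$$1-F_{G_+,\varepsilon}\{-G_+(x_0)/\varepsilon\}+F_{G_-,\varepsilon}\{-G_-(x_0)/\varepsilon\}. \tag{S4}$$
Changing the sign of $\varepsilon$ exchanges $G_+$ and $G_-$. The parity of the $P_j$ gives $F_{G,-\varepsilon}(x)=1-F_{G,\varepsilon}(-x)$. Hence **(S4) is even in $\varepsilon$**.

We use (S4) for three laws:

1. the true law under $H_{0\mathrm N}$;
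2. the permutation law of a standardized good sample;
3. that permutation law given $A_w=1$.

In each case, $\nabla G_\pm(x_0)$ is within $O(\varepsilon)$ of $(p_0p_1)^{1/2}$ times the gradient of $\bar V_1-\bar V_0$. The exponent in (c) then has the form $A_wf_1(V_w(1))-(1-A_w)f_0(V_w(0))$. The linear coefficients of $f_0$ and $f_1$ have the same sign and are of order $|s|$, and the higher coefficients are $O(|s|W^{-1/40})$. Thus (c) follows from (S1), together with Condition 2 in case 1 and goodness in cases 2 and 3. In case 3, omitting whole-plot $w$ lowers the relevant sum by at most two.

In each case the average covariance between $A_w$ and $\ell^{\mathrm T}X_w$ is $O(\varepsilon)$. The average variance of $\ell^{\mathrm T}X_w$ is $1-p_0p_1\delta^2+O(\varepsilon)$ in case 1 and $1+O(\varepsilon)$ otherwise. This gives (b), provided in case 1 that $1-p_0p_1\delta^2$ is bounded away from zero.

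**Lemma S3.** *The test $\psi_{\mathrm F}$ is regular to every order. On good samples,*
$$\hat c=z+\sum_{j=1}^{k-1}W^{-j}c_j+O(W^{-k}),$$
*where the $c_j$ are smooth functions of $p_1$ and of the standardized pooled moments.*

*Proof.* Use (S4) in case 2, with $L_1=L_2=0$ and with $z$ replaced by a nearby $x$. The permutation probability of $|T|>x$ equals $2\Phi(-x)$ plus a series in $1/W$ with smooth coefficients, up to $O(W^{-k})$. The derivative of $2\Phi(-x)$ at $z$ is nonzero, so the implicit function theorem gives the result. ∎

Under $H_{0\mathrm N}$, center the responses so that both arms have average mean zero. Let $m$ list the averages over $w$ of sufficiently many monomials in the moments $EV_w(a)^j$. The list depends only on $k$ and the test.

**Lemma S4.** *Let $\psi$ be regular to order $k$, let $r$ be large enough, and assume $H_{0\mathrm N}$ and Conditions 1–2. Put $\sigma^2=1-p_0p_1\delta^2$.*

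*(i) If $\sigma^2$ is bounded away from zero, then*
$$E\psi=2\Phi(-z/\sigma)+\sum_{j=1}^{k-1}W^{-j}q_j(m,p_1)+O(W^{-k}), \tag{S5}$$
*with smooth functions $q_j$ that do not depend on $W$ or $K$.*

*(ii) For each fixed $\delta_0>0$, we have $E\psi\le\alpha-c\delta^2$ whenever $\delta\ge\delta_0$ and $W$ is large enough.*

*Proof.* For (i), Lemmas S1 and S2 show that $E\psi$ equals (S4) up to $O(W^{-k})$. The average cumulants are linear in $m$, with coefficients polynomial in $p_1$. The numerator of $T$ vanishes at $x_0$, so (S4) is smooth in $(m,p_1,\varepsilon)$. It is even in $\varepsilon$, and Taylor's theorem gives (S5).

For (ii), the variance formula for complete randomization gives
$$\operatorname{var}(\bar V_1-\bar V_0)\le\frac{\sigma^2}{p_0p_1(W-1)}.$$
With probability $1-o(1)$, the squared denominator of $T$ is at least $1/(2p_0p_1W)$. Chebyshev's inequality gives
$$E\psi\le P(|T|>z/2)+o(1)\le8\sigma^2/z^2+o(1).$$
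This suffices if $\sigma^2\le\alpha z^2/16$, because $\delta$ is bounded. Otherwise use (i) and the inequality $2\Phi(-z/\sigma)\le\alpha-c\delta^2$. ∎

We extend the $q_j$ to unstandardized centered populations by rescaling. They remain smooth.

## S2. Proofs for Section 4

### S2.1. A path to Fisher's null

Assume $H_{0\mathrm N}$ and Condition 1. For $t\in[-1,1]$, form *population $t$* by exchanging $V_w(0)$ and $V_w(1)$ with probability $(1-t)/2$, independently over $w$. Population $1$ is the original one. Population $-t$ is population $t$ with the arms exchanged. In population $0$, the observed responses are independent of $A$.

Every population on the path satisfies $H_{0\mathrm N}$, and its whole-plot effects are $t\tau_w$. Its standardizing scale is bounded above and below. If $\delta\le\delta_0$ for a small constant $\delta_0$, its value of $\sigma^2$ is at least $1/2$ for every $p_1\in[1/K,1-1/K]$. Let $m(t)$ be its moment vector on the original scale.

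**Lemma S5.** *For $r$ large enough,*
$$|m'(t)|\le C(\delta+\rho),\qquad |m''(t)|\le C(W^{1/4}\delta^2+\rho^2).$$

*Proof.* Let $\rho_w=\max_a\{E\zeta_w(a)^4\}^{1/2}$, so that $W^{-1}\sum_w\rho_w^4\le\rho^4$. Write $N_w$ for any bound of the form $C\{1+\sum_aE|V_w(a)|^n\}$ with $n$ depending only on the list $m$. If $r\ge4n$, then $W^{-1}\sum_wN_w^2\le C$ and $\max_wN_w\le CW^{1/4}$.

The noise $\zeta_w(a)$ has mean zero and is independent of $\xi_w$. A second-order Taylor expansion in $\zeta_w(a)$ gives
$$|EV_w(1)^j-EV_w(0)^j|\le(|\tau_w|+\rho_w)N_w .$$
In population $t$, the $j$th moment of each response is affine in $t$, with slope equal to half this difference up to sign. Hence
$$|m'(t)|\le W^{-1}\sum_w(|\tau_w|+\rho_w)N_w,\qquad |m''(t)|\le W^{-1}\sum_w(\tau_w^2+\rho_w^2)N_w .$$
Use the bound on $\max_wN_w$ for the term in $\tau_w^2$, and the Cauchy–Schwarz inequality for the others. ∎

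For a regular test, put $\mathcal R(t,p_1)=\sum_{j=1}^{k-1}W^{-j}q_j\{m(t),p_1\}$. When $\delta\le\delta_0$, the arguments stay in a compact set on which the $q_j$ are smooth. Lemma S5 and the chain rule give
$$|\partial_{p_1}\partial_t\mathcal R|\le\frac{C(\delta+\rho)}{W},\qquad |\partial_t^2\mathcal R|\le\frac{C(W^{1/4}\delta^2+\rho^2)}{W}. \tag{S6}$$

### S2.2. Proof of the main results

*Proof of Theorem 4.1.* By Lemmas S3 and S4(ii), we may assume $\delta\le\delta_0$. We claim that the coefficients for $\psi_{\mathrm F}$ satisfy
$$q_j\{m(0),p_1\}=0\ \text{ for all }p_1,\qquad q_j\{m(t),\tfrac12\}=q_j\{m(-t),\tfrac12\}. \tag{S7}$$

To see this, add to population $t$ a further jitter of fixed size $h'>0$, and take $n$ independent copies of every whole-plot. Fix a rational $p_1$ and let $n\to\infty$. The moment vector does not depend on $n$. By Proposition 1, (S5) applies with $nW$ in place of $W$.

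For $t=0$, the rejection probability equals $\alpha$ for every $n$. For $p_1=1/2$, the rejection probabilities at $t$ and $-t$ are equal for every $n$, because exchanging the labels changes neither the design nor the test. Comparing powers of $n$ proves (S7) for the jittered moment vectors. Now let $h'\to0$ and use continuity in $(m,p_1)$.

By (S7), $\mathcal R(0,p_1)=0$ and $\partial_t\mathcal R(0,1/2)=0$. The first bound in (S6) gives $|\partial_t\mathcal R(0,p_1)|\le C\Delta(\delta+\rho)/W$. The second then gives
$$|\mathcal R(1,p_1)|\le C\{\Delta(\delta+\rho)+W^{1/4}\delta^2+\rho^2\}/W .$$
Insert this in (S5) and use $2\Phi(-z/\sigma)\le\alpha-c\delta^2$. For large $W$, the term $CW^{-3/4}\delta^2$ is absorbed by $c\delta^2/2$. This proves the first inequality. The second follows by maximizing $C\Delta\delta/W-c\delta^2$ over $\delta$. ∎

*Proof of Corollary 1.* In (i), $\rho=0$. In (ii), $\zeta_w(a)$ is a sum of at most $K$ centered means of simple random samples, each of size at least $M/K$. By Hoeffding (1963, Theorem 4), their eighth moments are at most those under sampling with replacement. The Marcinkiewicz–Zygmund inequality then gives $\rho^4\le CM^{-4}$. ∎

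## S3. Proof of Theorem 5.1

### S3.1. Independent sampling

Suppose that the responses in arm $a$ are i.i.d. from a symmetric law with all moments and a Gaussian component. Let its variance be $\sigma_a^2$ and its excess kurtosis $\gamma_a$. Put
$$\theta_a=\frac{\sigma_a^2/p_a}{\sigma_0^2/p_0+\sigma_1^2/p_1},\qquad\Lambda=\sum_a\frac{\theta_a^2}{p_a},\qquad\Gamma=\sum_a\frac{\theta_a^2\gamma_a}{p_a}.$$
Let $\Lambda_0=p_0^2/p_1+p_1^2/p_0$ be the value of $\Lambda$ at equal variances. If $\sigma_1^2/\sigma_0^2=1+u$, then
$$\Lambda=\Lambda_0+2(p_0-p_1)u+O(u^2). \tag{S8}$$

Write $T=Z(1+\eta)^{-1/2}$, where $Z$ is the standardized numerator and $E\eta=0$. Up to $O(W^{-2})$, the fourth cumulant of $Z$ and $\operatorname{cov}(Z^2,\eta)$ both equal $\Gamma/W$, and $\operatorname{var}(\eta)=(\Gamma+2\Lambda)/W$. Expanding in $\eta$ gives the approximate second and fourth cumulants of $T$ as $1+2\Lambda/W$ and $(6\Lambda-2\Gamma)/W$. The odd cumulants vanish. The classical Edgeworth formula in terms of approximate cumulants (Bhattacharya and Ghosh, 1978; Hall, 1992, Chapter 2) gives
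$$P(|T|>x)=2\Phi(-x)+\frac{x\phi(x)}{W}\Big\{\Lambda\frac{x^2+1}{2}-\Gamma\frac{x^2-3}{6}\Big\}+O(W^{-2}). \tag{S9}$$

Let $\bar\gamma$ be the excess kurtosis of the pooled law. If both arms are sampled from that law, then $\psi_{\mathrm F}$ has size exactly $\alpha$. Together with (S9), this identifies the coefficient in Lemma S3 at the pooled moments:
$$c_1=\frac{z\Lambda_0}{2}\Big\{\frac{z^2+1}{2}-\bar\gamma\,\frac{z^2-3}{6}\Big\}. \tag{S10}$$
For the original pair of laws, therefore,
$$E\psi_{\mathrm F}=\alpha+\frac{z\phi(z)}{W}\Big\{(\Lambda-\Lambda_0)\frac{z^2+1}{2}-(\Gamma-\Lambda_0\bar\gamma)\frac{z^2-3}{6}\Big\}+O(W^{-2}). \tag{S11}$$

If $p_1=1/2$, put $d=(\sigma_1^2-\sigma_0^2)/(\sigma_1^2+\sigma_0^2)$. Then $\Lambda_0=1$, $\Lambda=1+d^2$ and $\bar\gamma=\Gamma+3d^2$. The expression in braces becomes $(z^2-1)d^2$, which gives the model-based formula in Section 5.

### S3.2. Finite populations

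By exchanging the arms, assume $p_1\le p_0$.

**Part (ii).** Draw i.i.d. standard Normal variables $y_w$, and set
$$Y_{ws}(0b)=y_w,\qquad Y_{ws}(1b)=y_w+(2b-1)(-1)^s .$$
For the main effect of A, $V_w(0)=y_w$ and $V_w(1)=y_w+\zeta_w$. The noise $\zeta_w$ is symmetric, with variance $u=1/(M-1)$ and fourth moment $O(M^{-2})$.

For every $y$, $H_{0\mathrm N}$ holds with $\delta=0$. By Proposition 1 and Rosenthal's inequality, the other required conditions hold with probability $1-O(W^{-2})$, uniformly in $M$.

The average over $y$ of the design-based rejection probability is (S11). Here $\Gamma$ and $\bar\gamma$ are $O(M^{-2})$, and $d=1/(2M-1)$. By (S8), this average is $\alpha+e_M/W+O(W^{-2})$. Some $y$ that satisfies the conditions attains at least the average minus $O(W^{-2})$.

**Part (iii).** Take $V_w(0)=V_w(1)=y_w$. Draw the $y_w$ independently as a Normal variable plus an independent bounded symmetric variable, and let $\gamma$ be their excess kurtosis. For the Wald test, take $\gamma=0$ in (S9).

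The $t_\nu$ critical value is $z+z(z^2+1)\Lambda_0/(4W)+O(W^{-2})$. By (S9), the average rejection probability of the Bell–McCaffrey test is
$$\alpha-\frac{z\phi(z)\Lambda_0\gamma(z^2-3)}{6W}+O(W^{-2}).$$
Choose $\gamma$ with sign opposite to that of $z^2-3$, and select $y$ as in part (ii).

**Part (i).** Draw i.i.d. standard Normal variables $y_w$. For $|t|\le1/8$, set
$$V_w(0)=y_w-\bar y,\qquad V_w(1)=(1+t)(y_w-\bar y).$$
Then $H_{0\mathrm N}$ holds. By (S3), the net argument and Rosenthal's inequality, Conditions 1–2 hold for all such $t$ with probability $1-O(W^{-2})$. The quantity $\sigma^2$ in (S5) does not depend on $y$. It equals
$$\sigma^2(t)=\frac{(1+p_0t)^2}{p_0(1+t)^2+p_1}=1-p_0p_1t^2+O(t^3).$$

First hold $t$ fixed and average over $y$. Let $\bar y_a$ be the mean of the $y_w$ in arm $a$. The numerator of $T$ is $(1+p_0t)(\bar y_1-\bar y_0)$, which is Normal and independent of the sample variances. Thus $T/\sigma(t)$ has the law (S9) for Normal samples with variance ratio $(1+t)^2$. The pooled moments converge to those of a symmetric law with $\bar\gamma=O(t^2)$.

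Compare the coefficient of $1/W$ given by (S8)–(S10) with that in the average of (S5). At the Gaussian moments, this yields
$$q_1=2z\phi(z)(z^2+1)\Delta\,t+O(t^2).$$

Now choose a sequence of vectors $y$ that satisfy the conditions and whose moments converge to the Gaussian ones. Let $t=O(1/W)$. By (S7), every $q_j$ vanishes at $t=0$. By smoothness, the derivative of $q_1$ at $t=0$ converges to its Gaussian value. Hence (S5) with $k=3$ gives
$$E\psi_{\mathrm F}=\alpha+z\phi(z)\Big\{-p_0p_1t^2+\frac{2(z^2+1)\Delta t}{W}\Big\}+o(W^{-2}).$$
Take $t=(z^2+1)\Delta/(p_0p_1W)$. ∎

## S4. Proof of Theorem 6.1

### S4.1. Construction of a unit-balanced test

We correct the critical values one order at a time, in the manner of the series of Welch (1947). The target of the correction here is (1).

**Lemma S6.** *For every $k$ there is a unit-balanced test that is regular to order $k$.*

*Proof.* If $W_0=W_1$, take $\psi_{\mathrm F}$. Otherwise fix a good sample $v$, standardized to have mean zero and second moment one. For a regular rule, let $\pi_w$ be its permutation rejection probability given $A_w=1$.

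In this proof, $O(\cdot)$ may contain a fixed power of $1+|v_w|$. A *constant* is a smooth function of $p_1$ and the pooled moments. Constants depend neither on $w$ nor on the permutation, and we treat them as parameters of $G_\pm$.

**Step 1: expansion of $\pi_w$.** Apply (S4) with assignment probability one for whole-plot $w$ and $(p_1-\varepsilon^2)/(1-\varepsilon^2)$ for the others. The average cumulants differ from their unconditional values by $\varepsilon^2$ times a polynomial in $v_w$. The coefficients of this polynomial are smooth in $\varepsilon^2$, $p_1$ and the pooled moments.

For a polynomial $f$ with $\sum_if(v_i)=0$, let $D_f$ be the difference between the two arm means of $f(v_i)$. Its value at $x_0$ is
$$D_f(x_0)=\frac{f(v_w)}{p_1(W-1)}. \tag{S12}$$
In particular, the value of $T$ at $x_0$ is $\eta=\varepsilon(p_0/p_1)^{1/2}v_w+O(\varepsilon^3)$. Thus (S4) is smooth and even in $\varepsilon$, and for every $n$,
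$$\pi_w=\alpha+\sum_{j=1}^{n}W^{-j}R_j(v_w)+O(W^{-n-1}). \tag{S13}$$
The $R_j$ are polynomials whose coefficients are constants.

**Step 2: for the rule $|T|>z$, the polynomial $R_1$ is affine.** We track the terms in $v_w^2$ at order $\varepsilon^2$.

Fixing $A_w$ multiplies the variance of the numerator of $T$ by $1-\varepsilon^2v_w^2$, apart from a constant multiple of $\varepsilon^2$. At $x_0$, the second moments of arms 1 and 0 are
$$1+\varepsilon^2(v_w^2-1)p_0/p_1\qquad\text{and}\qquad 1-\varepsilon^2(v_w^2-1),$$
up to $O(\varepsilon^4)$. So the squared denominator is multiplied by $1+\varepsilon^2v_w^2(p_0-p_1)/p_1$, again apart from a constant multiple of $\varepsilon^2$. The gradient of the denominator enters $\ell$ multiplied by the numerator, and contributes a constant multiple of $\varepsilon^2v_w$ to $\sigma^2$. Since $1+(p_0-p_1)/p_1=p_0/p_1$, we obtain
$$\sigma^2=1-\eta^2+\varepsilon^2\times(\text{an affine function of }v_w)+O(\varepsilon^4).$$

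The Normal terms of (S4) sum to $\alpha+z\phi(z)(\eta^2+\sigma^2-1)+O(\varepsilon^3)$, in which $\eta^2$ cancels. At order $\varepsilon^2$, the terms in $P_1$ contribute a constant multiple of $v_w$, and those in $P_2$ contribute a constant. Hence $R_1$ is affine.

**Step 3: removal of $R_n$.** Start from the rule $|T|>z$, and suppose that $R_1,\dots,R_{n-1}$ have been removed. Write
$$R_n(x)=a+bx+f(x),\qquad\text{with }\ \sum_if(v_i)=\sum_iv_if(v_i)=0 .$$
By Step 2, $f=0$ when $n=1$. Put
$$b'=\frac{b}{2z\phi(z)(p_0/p_1)^{1/2}},\qquad \tilde f=\frac{p_1f}{2\phi(z)} .$$
Add $\varepsilon^{2n-1}b'$ to the midpoint of the acceptance interval. Add $\varepsilon^{2n}a'+\varepsilon^{2n-2}D_{\tilde f}$ to its half-width, where the constant $a'$ is chosen below. The new rule is regular. We compute the change in (S4) up to $O(\varepsilon^{2n+1})$.

- By (S12), the half-width at $x_0$ grows by $\varepsilon^{2n}\{a'+\tilde f(v_w)/p_1\}$. The Normal terms change by $-2\phi(z)$ times this amount.
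- The derivative of the Normal terms with respect to the midpoint $u$ is $2z\phi(z)(u-\eta)+O(\varepsilon^2)$. Here $u$ is a constant multiple of $\varepsilon$, up to $O(\varepsilon^3)$. Moving the midpoint therefore contributes $\varepsilon^{2n}(\text{constant}-bv_w)$.
- For $n\ge2$, the gradients of $G_\pm$ change by $\mp\varepsilon^{2n-1}\nabla D_{\tilde f}$, and the higher derivatives do not change. Since $\tilde f$ is orthogonal to $1$ and to $v$, the variances $\sigma^2$ change by $O(\varepsilon^{2n+1})$.
- The terms in $P_1$ carry a factor $\varepsilon$. Their arguments and coefficients change by $\varepsilon^{2n-1}\{\text{constant}+O(\varepsilon)\}$, so they contribute a constant multiple of $\varepsilon^{2n}$. The terms in $P_j$ with $j\ge2$ change by $O(\varepsilon^{2n+1})$.

The lower-order polynomials thus remain zero. The polynomial $R_n$ becomes $a''-2\phi(z)a'$, where the constant $a''$ does not depend on $a'$. Choose $a'$ to make it zero.

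After $k+2$ steps, (S13) gives a regular rule $\psi^\circ$ with $|\pi_w-\alpha|\le CW^{-k-3}(1+|v_w|)^{n_k}$, for some $n_k$ depending only on $k$. If $r'\ge n_k$, then on good samples
$$\max_w|\pi_w-\alpha|\le CW^{-k-2}. \tag{S14}$$

**Step 4: exact correction.** Let $v$ now be arbitrary, and set $\psi^\circ=0$ if its entries are all equal. Let $\bar\pi=W^{-1}\sum_w\pi_w$, and define
$$\Pi(A)=\bar\pi+\frac{W-1}{Wp_0}\sum_w(\pi_w-\bar\pi)(A_w-p_1),\qquad\lambda=\max_A|\Pi(A)-\alpha| .$$
Direct calculation gives $E\{\Pi(A)\mid A_w=1\}=\pi_w$. Therefore
$$\psi_*=\alpha+\frac{\psi^\circ-\Pi}{1+\lambda/\min(\alpha,1-\alpha)}$$
satisfies (1) for every $v$. It takes values in $[0,1]$, because $-\alpha-\lambda\le\psi^\circ-\Pi\le1-\alpha+\lambda$. Finally, $|\psi_*-\psi^\circ|\le C\lambda$, and (S14) gives $\lambda\le CW^{-k-1}$ on good samples. ∎

### S4.2. Proof of the theorem

Let $\psi_*$ be the test of Lemma S6 for the order $k'=2k+2$. Part (i) follows from (1). Part (iii) follows from Proposition 1, Lemma S2 and regularity, since $L_1$ and $L_2$ are bounded on good samples.

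**The first bound in (ii).** By Lemma S4(ii), we may assume $\delta\le\delta_0$. Let $\beta(t)$ be the rejection probability in population $t$ of Section S2.1.

Let $\bar P_w$ be the average of the laws of $V_w(1)$ and $V_w(0)$, and let $\nu_w$ be half their difference. Given $A$, the observed responses in population $t$ are independent with laws $\bar P_w+t(2A_w-1)\nu_w$. Each $\nu_w$ has total variation norm at most one, so $|\beta''|\le W^2$. Also $\beta(0)=\alpha$, and
$$\beta'(0)=\sum_w\int E\{(2A_w-1)\psi_*(A,v)\}\ \nu_w(dv_w)\prod_{i\ne w}\bar P_i(dv_i)=0 .$$
The last equality holds because the integrand equals $(p_1-p_0)\alpha$ by (1), and $\nu_w$ has total mass zero.

Every population on the path is jittered, with standardized jitter at least $W^{-2/5}$. By Proposition 1, (S5) holds along the whole path with remainder $O(W^{-k'})$. Its Normal term is $\alpha+O(t^2)$.

Taking $t=0$ gives $\mathcal R(0,p_1)=O(W^{-k'})$. Taking $t=W^{-k-2}$ and using (S6) gives
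$$|\partial_t\mathcal R(0,p_1)|\le C(W^2t+W^{-k'}/t)\le CW^{-k}.$$
By (S6) again,
$$|\mathcal R(1,p_1)|\le C(W^{1/4}\delta^2+\rho^2)/W+CW^{-k}.$$
The Normal term at $t=1$ is at most $\alpha-c\delta^2$, and the bound follows.

**Inequality (2).** Let $\rho=0$. Since $k\ge9$, the first bound gives
$$E\psi_*\le\alpha-c\delta^2\qquad\text{whenever }\ \delta\ge W^{-4}/2. \tag{S15}$$
If $\delta=0$, the responses are independent of $A$ and $E\psi_*=\alpha$. It remains to treat $0<\delta<W^{-4}/2$.

Put $u_w=\tau_w/\delta$, so that $\sum_wu_w=0$ and $\sum_wu_w^2=W$. Let $\tilde\beta(t)$ be the rejection probability for the responses
$$V_w(a)=\mu_w(0)+a\,t\,u_w+h\xi_w,\qquad 0\le t\le t_0=W^{-4}.$$
The original population has $t=\delta$, and $\tilde\beta(0)=\alpha$. Differentiating the Gaussian density and using (1) gives
$$\tilde\beta'(0)=h^{-1}\sum_wu_w\,E\big[\xi_wA_w\,\psi_*\{A,\mu(0)+h\xi\}\big]=h^{-1}p_1\alpha\sum_wu_wE\xi_w=0 .$$
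Differentiating three times gives $|\tilde\beta'''|\le C(\sqrt W/h)^3\le CW^3$. Consequently,
$$\frac{\tilde\beta(t)-\alpha}{t^2}=\frac{\tilde\beta''(0)}{2}+O(W^{-1})\qquad\text{uniformly in }\ 0<t\le t_0. \tag{S16}$$

The population at $t_0$ differs from the original one by at most $W^{-7/2}$ in each response. It satisfies $H_{0\mathrm N}$ and Condition 1 with $2K$ in place of $K$. Its standardized heterogeneity is $t_0\{1+o(1)\}$. Its standardized jitter is at least $W^{-1/3}/2$, which suffices for the proof of (S15). Hence $\{\tilde\beta(t_0)-\alpha\}/t_0^2\le-c$.

By (S16), $\{\tilde\beta(\delta)-\alpha\}/\delta^2\le-c+O(W^{-1})\le-c/2$ for $W\ge W_*$. This proves (2). ∎
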